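# Online Meta DAG Learning with Exact Acyclicity: Optimal Local Regret in Polynomial Time and a Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Online meta-learning fits directed acyclic graphs (DAGs) to a stream of related domains. For Meta-D²AG, Gao et al. proved a local regret bound of $O(m/w^2)$ over $m$ domains with window size $w$. Their bound treats acyclicity by a finite penalty, its constant grows with that penalty, and it can force almost all learned graphs to be cyclic. We obtain the same optimal rate with a constant independent of the penalty. We then obtain it with acyclicity imposed exactly, so that the proximal residual ranges over all DAGs on $d$ nodes. Although this proximal map is NP-hard to evaluate, our algorithm is deterministic and runs in polynomial time. When the private adjacency matrices are constrained, it uses minimum cuts and covers all residual step sizes $\eta\le w/(6L\sqrt d)$, where $L$ is the smoothness constant. This range is sharp up to a factor $d^{o(1)}$: for step sizes larger by a power of $d$, it is NP-hard to improve on $m/w$ by any power of $w$.

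## 1 Introduction

Continuous optimization is a standard way to learn the structure of a Bayesian network. A smooth function $h\ge0$ that vanishes exactly on DAGs replaces the search over graphs [21], and gradient methods minimize a score plus a penalty $\nu h$. Gao et al. [3] brought this approach to non-stationary time series. Their method, Meta-D²AG, divides the data into domains and learns shared and private parameters through a penalized bilevel objective. Their main result [3, Theorem 4.1] bounds its local regret by $O(m/w^2)$.

That order cannot be improved [7], but the theorem does not deliver DAGs. Its proof contains a variation term in $\nu\nabla h$, so the bound deteriorates like $\nu^2$ as the penalty is tightened. Moreover, for every finite $\nu$, regret $O(m/w^2)$ can force all but $O(1)$ of the $w$ graphs in an average window to be cyclic (Proposition 4.5).

The remedy we study is to put the constraint inside the proximal map. This creates two obstacles. The map becomes discontinuous, whereas the usual regret proof relies on its nonexpansiveness. It also becomes NP-hard to compute. We overcome both by maintaining a certificate that bounds the residual, is stable under changes of the gradient, and can be reached without evaluating the map.

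Our **contributions** are the following.

- For the penalized regret of [3], we prove an $O(m/w^2)$ bound and a bound on gradient evaluations. Neither depends on $\nu$ or $h$.
- We prove the same bounds under exact acyclicity, with polynomial running time. To our knowledge, this is the first local regret guarantee over the set of DAGs.
- We locate the step size at which the regret attainable in polynomial time jumps from $m/w^2$ to essentially $m/w$. The location is sharp up to $d^{o(1)}$ when the private matrices are constrained. It is determined within $d^{1/2+o(1)}$ when only their products with the shared matrix are constrained.

## 2 Background and Related Work

**Local regret.** For a regularizer $f$ and a step size $\eta>0$, the proximal residual is
$$\mathcal P^f_\eta(z,v)=\eta^{-1}\big(z-\operatorname{prox}_{\eta f}(z-\eta v)\big).$$
Hazan et al. [7] introduced local regret, which sums squared residuals of window-averaged losses, and established the rate $\Theta(m/w^2)$ on convex sets. Hallak et al. [6] covered convex regularizers. Our outer loop and its telescoping analysis follow these two papers. The recent window-free framework of Hallak [5] also assumes a convex regularizer.

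Ji et al. [8] obtain $O(m/w^2)$ on certain nonconvex sets. Their residual uses a convex inner approximation of the feasible set, and its link to stationarity requires a direction in which the constraint function strictly decreases. No such direction exists for $h\ge0$ at a DAG. Jia et al. [9] obtain the optimal rate for a bilevel hyper-objective with a strongly convex lower level. That is a different criterion, and it involves no acyclicity constraint.

**Exact acyclicity.** Offline, Wei et al. [19] and Deng et al. [2] find KKT points of the constrained problem. A proximal residual tests more than these local conditions, because it also considers deleting edges to make room for others. For sparsity constraints this stronger notion is the $L$-stationarity of Beck and Eldar [1]. Projection onto DAGs is NP-hard [16], so existing projected methods use heuristics [4, 16, 22]. The recent streaming method of Rey et al. [17] uses a penalty.

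**Certified algorithms.** Inequality (5) below is an additive form of the certificates of Makarychev and Makarychev [13]. Reaching a certificate by local search guided by a relaxation is also their idea. We supply the exchange routines for acyclicity, the connection to regret, and the hardness result.

## 3 Online Meta-Learning with Exact Acyclicity

### 3.1 Problem Formulation

Let $E$ be the set of ordered pairs of distinct nodes in $\{1,\dots,d\}$. The learner holds $z=(x,y_1,\dots,y_w)$. The shared vector $x$ contains an adjacency matrix $W_0\in\mathbb R^E$, and the private vector $y_k$ contains $W_k\in\mathbb R^E$. Both may contain further parameters, such as lagged edges. All coordinates lie in $[-B,B]$, where $0<B\le\infty$.

Domain $i$ uses the slot $\langle i\rangle\in\{1,\dots,w\}$ congruent to $i$ modulo $w$. A new domain therefore starts from the private parameters of the domain leaving the window.

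Domain $i$ has an upper-level loss $\ell_i$ and a lower-level loss $g_i$. Let $r(y)$ be $\lambda\|y\|_1$ plus the indicator of the box, with $\lambda\ge0$. For a fixed $\gamma\ge0$, the objective of [3] is built from
$$g_i^*(x)=\min_y\{g_i(x,y)+r(y)\},\qquad \phi_i=\ell_i+\gamma(g_i-g_i^*),\qquad S_t(z)=\frac1w\sum_{i=t-w+1}^t\phi_i(x,y_{\langle i\rangle}),\tag{1}$$
where $\phi_i=0$ for $i\le0$. Let $R(z)$ be $\sum_j\lambda_j|z_j|$ plus the indicator of the box, with arbitrary $\lambda_j\ge0$.

Acyclicity enters through a smooth term $H$ or a set $\mathcal C$, in one of three modes.

- **Penalty mode**, as in [3]. Here $H(z)=\frac\nu w\sum_{k=1}^wh(W_0\circ W_k)$ with $\nu\ge0$, and $\mathcal C$ is the whole space. The function $h\ge0$ is $C^2$ and vanishes exactly on DAGs.
- **Product mode**, the case $\nu=\infty$. Here $H=0$, and $\mathcal C$ requires every $W_0\circ W_k$, $k\ge1$, to be acyclic.
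- **Private mode.** Here $H=0$, and $\mathcal C$ requires every $W_k$, $k\ge1$, to be acyclic.

We call the last two modes *exact*. They allow the same products $W_0\circ W_k$, since entries of $W_k$ outside the support of $W_0$ can be set to zero.

Let $f$ be $R$ plus the indicator of $\mathcal C$. The learner chooses $z_t\in\operatorname{dom}f$ before seeing domain $t$, and incurs
$$\operatorname{Reg}_w(m)=\sum_{t=1}^m\big\|\mathcal P^f_\eta\big(z_t,\nabla S_t(z_t)+\nabla H(z_t)\big)\big\|^2.\tag{2}$$
In the exact modes the proximal point need not be unique. Our upper and lower bounds hold for every choice of it.

### 3.2 Certified Support Exchange

Put $\omega_j=1$ on shared coordinates and $\omega_j=1/w$ on private coordinates. Define $\|u\|_\omega^2=\sum_j\omega_ju_j^2$ and $\|v\|_*^2=\sum_jv_j^2/\omega_j$. These norms are dual, and $\|\cdot\|_\omega\le\|\cdot\|\le\|\cdot\|_*$. For an index set $A$, the vector $u_A$ agrees with $u$ on $A$ and is zero elsewhere.

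Given $z\in\operatorname{dom}f$, a gradient estimate $v$ and a tolerance $\varepsilon$, the routine $\mathrm{Step}(z,v)$ decreases the model
$$Q(u)=\langle v,u-z\rangle+L\|u-z\|_\omega^2+H(u)+f(u).\tag{3}$$
The constant $L$ is specified in Section 4. The routine does not access the losses.

In penalty mode, Step runs proximal gradient descent with backtracking on $Q$, starting from $z$, until $\operatorname{dist}(0,\partial Q(u))\le\varepsilon$.

In the exact modes, $Q$ equals a constant plus $\sum_jq_j(u_j)$ on $\operatorname{dom}f$, where
$$q_j(a)=L\omega_j(a-b_j)^2+\lambda_j|a|,\qquad b_j=z_j-\frac{v_j}{2L\omega_j}.$$
Set $\sigma_j=(|b_j|-\lambda_j/(2L\omega_j))_+$. The minimizer of $q_j$ on $[-B,B]$, and the gain from using it instead of zero, are
$$\bar u_j=\operatorname{sgn}(b_j)\min\{\sigma_j,B\},\qquad c_j=q_j(0)-q_j(\bar u_j)=L\omega_j|\bar u_j|(2\sigma_j-|\bar u_j|).\tag{4}$$

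Let $J$ be the set of constrained coordinates. It is $\{1,\dots,w\}\times E$ in private mode and $\{0,\dots,w\}\times E$ in product mode. Call $A\subseteq J$ *admissible* if the vectors whose support within $J$ is $A$ belong to $\mathcal C$. Subsets of admissible sets are admissible.

For admissible $A$, let $u^A$ be $\bar u$ with the coordinates in $J\setminus A$ set to zero. Then $Q(u^A)$ is a constant minus $c(A):=\sum_{j\in A}c_j$. Maximizing $c(A)$ is NP-hard, but the following weaker operation suffices.

**Lemma 3.1. Support Exchange.** *Let $K=d$ in private mode and $K=4d^2$ in product mode. Given weights $c\ge0$ and an admissible $A$, one can compute an admissible $A'$ such that every admissible $A^*$ satisfies*
$$c(A^*\setminus A)\le K\,c(A\setminus A^*)+2d\,\big(c(A')-c(A)\big).\tag{5}$$
*In private mode this takes $wd$ minimum cuts on $d+1$ nodes. In product mode it takes $2d$ linear programs of size $O(wd^2)$, followed by threshold rounding.*

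Step starts from $A=J\cap\operatorname{supp}z$. It replaces $A$ by $A'$ as long as $c(A')-c(A)>\tau:=\varepsilon^2/(9Ld)$, and then returns $u^A$.

### 3.3 Online Algorithm

**Algorithm 1** Certified Online DAG Learning

**Require:** window size $w$ and tolerance $\delta>0$. Set $\varepsilon=\delta/(14w)$ and $z_1=0$.

For $t=1,\dots,m$:

1. Play $z_t$, receive domain $t$, and set $z\leftarrow z_t$.
2. Compute $v$ with $\|v-\nabla S_t(z)\|_*\le\varepsilon$ using Lemma A.1. Clip each $v_j$ to $[-L\omega_jB,L\omega_jB]$.
3. Set $u\leftarrow\mathrm{Step}(z,v)$, then $s\leftarrow\|u-z\|_\omega$, then $z\leftarrow u$.
4. If $s>4\varepsilon/L$, return to line 2. Otherwise set $z_{t+1}=z$.

One execution of lines 2–4 is a *pass*. The algorithm does not use $\eta$.

## 4 Theoretical Results

**Convergence.** Let $\mathcal S_i(x)$ be the set of minimizers defining $g_i^*(x)$, and let
$$\mathcal T_{i,x}(y)=\operatorname{prox}_{r/L_g}\big(y-\nabla_yg_i(x,y)/L_g\big).$$

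**Assumption 1.** On the box, the gradients of $\ell_i$ and $g_i$ are bounded by $G_\ell$ and $G_g$, and are Lipschitz with constants $L_\ell$ and $L_g$. The sets $\mathcal S_i(x)$ are nonempty, $|\phi_i|\le M$, and for some $\kappa\ge1$,
$$\operatorname{dist}(y,\mathcal S_i(x))\le\kappa\|y-\mathcal T_{i,x}(y)\|.\tag{6}$$

Condition (6) is the proximal Polyak–Łojasiewicz error bound used in [3]. We drop their Lipschitz assumption on $h$. We add joint smoothness and bounded values in order to bound the length of the inner loop, which [3] does not do.

Put $G=G_\ell+2\gamma G_g$. Let $L>0$ be any constant such that each $\nabla\phi_i$ is $L$-Lipschitz and has entries of absolute value at most $LB$. By Lemma A.1, $\|\nabla\phi_i\|\le G$, and one may take $L=\max\{L_\ell+\gamma L_g(2+\kappa),\,G/B\}$. Let $V_t\le2G$ be the norm of $\nabla\phi_t-\nabla\phi_{t-w}$ at the components $(x,y_{\langle t\rangle})$ of $z_t$.

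**Theorem 4.1. Regret Bound.** *Let Assumption 1 hold, and set*
$$\bar\eta=\infty\ \text{ (penalty mode)},\qquad\bar\eta=\frac{w}{6L\sqrt d}\ \text{ (private mode)},\qquad\bar\eta=\frac1{12Ld}\ \text{ (product mode)}.$$
*Algorithm 1 has the following properties.*

*(i) Simultaneously for all step sizes $\eta\le\bar\eta$,*
$$\operatorname{Reg}_w(m)\le\frac{16}{w^2}\sum_{t=1}^m(\delta+V_t)^2\le16(\delta+2G)^2\,\frac m{w^2}.\tag{7}$$

*(ii) It makes at most $N=\frac98m+147LMmw/\delta^2$ passes. Each pass evaluates $O\big(w\kappa^2\log(2+\gamma\kappa G_gw/\delta)\big)$ gradients of the functions $\ell_i$ and $g_i$.*

*(iii) In the exact modes, every graph $W_0\circ W_k$ is acyclic at every iterate, and Lemma 3.1 is invoked at most $37dN$ times.*

**Remark 4.2.** In penalty mode, (7) is the bound of [3, Theorem 4.1] with all dependence on $\nu$ and $h$ removed. In private mode it covers the whole customary range $\eta\le1/L$ once $w\ge6\sqrt d$.

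The order $m/w^2$ is optimal in all three modes for $\eta\le1$. Indeed, by [7, Theorem 2.7], a distribution over linear losses on $[-1,1]$ forces expected regret at least $\frac1{4w}\lfloor\frac m{2w}\rfloor$ for $w\le m$. These losses can be placed on one shared coordinate outside $W_0$.

**Complexity.** Minimum cuts, and linear programs whose constraint matrix has entries in $\{0,\pm1\}$, are solvable in strongly polynomial time [18]. In the exact modes, the number of arithmetic operations is therefore polynomial in the dimension and the gradient count in (ii).

A larger $\eta$ lets the residual detect more distant graphs. The next theorem shows how large it can be.

**Theorem 4.3. Step-Size Threshold.** *Fix $\alpha\in(0,\frac12]$ and a polynomial $P$. Let $\eta=\eta(d,w)$ satisfy*
$$\frac{d^\alpha w}{L\sqrt d}\le\eta\le\frac wL\ \text{ (private mode)},\qquad\frac{d^\alpha}{L\sqrt d}\le\eta\le\frac1L\ \text{ (product mode)}.$$
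*Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm guarantees*
$$\operatorname{Reg}_w(m)\le P(d)\,\frac m{w^{1+\alpha}}.$$
*This holds even when $B=1$, $L=2$, $m=2w$, $g_i=0$, all $\ell_1$ weights vanish, and all $\ell_i$ equal one convex quadratic that is known in advance and has $G,M=O(d^2)$.*

On these instances Algorithm 1, with $\delta=1$, is also polynomial in the bit model. One rounds $v$ to a fixed grid within the tolerance $\varepsilon$, and all iterates then stay on a fixed grid. The two theorems thus match in private mode, up to the factor $d^\alpha$.

**Remark 4.4.** The exponent of $w$ in Theorem 4.3 is tight, because regret $O(m/w)$ is attainable in polynomial time for every $\eta$. The barrier is also purely computational. If $c(A)$ is maximized exactly, (7) holds up to $\eta=w/(6L)$ in private mode and $\eta=1/(6L)$ in product mode. Both claims are verified at the end of Appendix A.3.

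**Necessity of the exact formulation.** No algorithm can obtain DAGs while keeping the penalized regret small.

**Proposition 4.5.** *Consider penalty mode with $d=2$, $B=1$, $\eta\le1$ and any finite $\nu$. There is a stream satisfying Assumption 1, with absolute constants, on which every learner satisfies*
$$\sum_{t=w}^m\#\{k:W_0\circ W_k\text{ is acyclic at }z_t\}\le w^2\operatorname{Reg}_w(m).$$

## 5 Conclusion

The optimal local regret rate for online meta DAG learning is compatible with exact acyclicity and polynomial running time. Under the private constraint, this remains true up to step sizes of order $w/(L\sqrt d)$ and fails beyond them by any power of $d$, unless $\mathrm P=\mathrm{NP}$.

**Limitations.** In product mode, a factor of about $\sqrt d$ separates our two step-size ranges. As in [3], the regret concerns a fixed bilevel penalty $\gamma$, and $g_i^*$ is defined without the acyclicity constraint. The results concern stationarity and do not imply recovery of the true causal graph. We report no experiments.

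## A Technical Appendix

### A.1 The Lower Level

The following lemma is standard in substance [10, 12, 14, 15]. We prove the version we need.

**Lemma A.1.** *On the box, $\nabla g_i^*(x)=\nabla_xg_i(x,y)$ for every $y\in\mathcal S_i(x)$, and this gradient is $L_g(1+\kappa)$-Lipschitz. If $y^0=0$ and $y^{n+1}=\mathcal T_{i,x}(y^n)$, then for $n\ge1$,*
$$\|\nabla_xg_i(x,y^n)-\nabla g_i^*(x)\|\le\sqrt2\,\kappa^2G_g\Big(1+\frac1{2\kappa^2}\Big)^{-(n-1)/2}.$$

*Proof.* We omit $i$. If $y\in\mathcal S(x)$, then $\mathcal T_x(y)=y$. Nonexpansiveness of the convex proximal map gives $\|y-\mathcal T_{x'}(y)\|\le\|x-x'\|$. By (6), some $y'\in\mathcal S(x')$ has $\|y-y'\|\le\kappa\|x-x'\|$. Optimality of $y$ and $y'$ gives
$$g(x',y')-g(x,y')\le g^*(x')-g^*(x)\le g(x',y)-g(x,y).$$
Both outer terms equal $\langle\nabla_xg(x,y),x'-x\rangle+O(\|x'-x\|^2)$. This proves the gradient formula. Comparing $\nabla_xg$ at $(x,y)$ and $(x',y')$ gives the Lipschitz bound.

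Let $\Delta_n=g(x,y^n)+r(y^n)-g^*(x)$ and $s_n=\|y^{n+1}-y^n\|$. Sufficient decrease gives $\Delta_{n+1}\le\Delta_n-\frac{L_g}2s_n^2$. The point $y^{n+1}$ minimizes the quadratic upper model at $y^n$. Evaluating that model at the point of $\mathcal S(x)$ nearest to $y^n$ gives
$$\Delta_{n+1}\le L_g\operatorname{dist}(y^n,\mathcal S(x))^2\le L_g\kappa^2s_n^2.$$
Hence $(1+\frac1{2\kappa^2})\Delta_{n+1}\le\Delta_n$. Since $s_0\le G_g/L_g$, we also have $\Delta_1\le\kappa^2G_g^2/L_g$. Finally, the gradient error is at most
$$L_g\operatorname{dist}(y^n,\mathcal S(x))\le L_g\kappa s_n\le\kappa\sqrt{2L_g\Delta_n}.\qquad\square$$

To implement line 2, apply the lemma to each domain in the window until $\gamma$ times the error bound is at most $\varepsilon$. Only shared coordinates are inexact, so the error in $\|\cdot\|_*$ is at most $\varepsilon$. Clipping cannot increase it, because $|\partial_jS_t|\le L\omega_jB$. This proves the cost per pass in Theorem 4.1(ii).

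### A.2 Proof of Lemma 3.1

**Private mode.** The slots are independent, so it suffices to treat one slot and sum the resulting inequalities. Regard $A$ as an acyclic set of edges. For a node $a$ and a node set $U\ni a$ with complement $\bar U$, define
$$A_{a,U}=\big(A\setminus(\bar U\times U)\big)\cup(\{a\}\times\bar U).$$
No edge of this set goes from $\bar U$ to $U$, and every new edge goes from $U$ to $\bar U$. No new edge lies on a cycle, so $A_{a,U}$ is acyclic. Its gain is
$$c(A_{a,U})-c(A)=c\big((\{a\}\times\bar U)\setminus A\big)-c\big(A\cap(\bar U\times U)\big).\tag{8}$$

Form a network from the edges of $A$, with capacities $c$. Add a source $o$ and an arc $o\to b$ of capacity $c_{(a,b)}$ for each $(a,b)\in E\setminus A$. Then (8) is the total capacity leaving $o$ minus the capacity of the cut $(\{o\}\cup\bar U,\,U)$. One minimum $o$–$a$ cut therefore maximizes (8) over $U$. Let $A'$ be the best set over all $a$.

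Fix an acyclic $A^*$ and a topological order of it. Let $U_a$ consist of $a$ and all earlier nodes. Every edge of $A^*$ leaving $a$ lies in $\{a\}\times\bar U_a$, and no edge of $A^*$ lies in $\bar U_a\times U_a$. Averaging (8) over the $d$ pairs $(a,U_a)$ gives
$$c(A')-c(A)\ge\tfrac1d\,c(A^*\setminus A)-c(A\setminus A^*).$$
The choice $A^*=A$ shows that the left side is nonnegative. Inequality (5) follows with $K=d$.

**Product mode.** A *circuit* is a set $\{0,k\}\times E'$, where $k\ge1$ and $E'$ is the edge set of a simple directed cycle. A subset of $J$ is admissible exactly when it contains no circuit. Each circuit has at most $2d$ elements.

Partition $J\setminus A$ into $2d$ classes, according to the tail of the edge and whether the coordinate is shared or private. Fix a class $C$, with tail $a$. A simple cycle leaves $a$ at most once, and $A$ contains no circuit. Hence every circuit $Z\subseteq A\cup C$ has exactly one element $j(Z)$ in $C$. Consider the linear program
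$$\max_{\xi\in[0,1]^{A\cup C}}\ \sum_{j\in C}c_j\xi_j-2d\sum_{j\in A}c_j\xi_j\quad\text{s.t.}\quad\xi_{j(Z)}\le\sum_{j\in Z\cap A}\xi_j\ \text{ for all circuits }Z\subseteq A\cup C.\tag{9}$$

*Value.* For admissible $A^*$, the indicator of $(A^*\cap C)\cup(A\setminus A^*)$ is feasible. Indeed, if $j(Z)\in A^*$, then some other element of $Z$ lies outside $A^*$. Averaging over classes, the largest of the $2d$ optimal values is at least
$$\tfrac1{2d}\,c(A^*\setminus A)-2d\,c(A\setminus A^*).\tag{10}$$

*Rounding.* Take a class attaining this largest value and an optimal $\xi$. For $\theta\in(0,1]$, let
$$A_\theta=\{j\in A:2d\,\xi_j<\theta\}\cup\{j\in C:\xi_j\ge\theta\}.$$
A circuit $Z\subseteq A_\theta$ would give $\theta\le\xi_{j(Z)}\le\sum_{j\in Z\cap A}\xi_j<\theta$. So $A_\theta$ is admissible.

For uniform $\theta$, an element $j\in C$ is inserted with probability $\xi_j$, and an element $j\in A$ is deleted with probability at most $2d\,\xi_j$. The expected gain is thus at least the value of (9). There are at most $|J|+1$ distinct sets $A_\theta$. Let $A'$ be the best of them. Its gain is at least (10), which is (5) with $K=4d^2$.

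*Size.* Let $E_k=\{e:(0,e),(k,e)\in A\}$, and give $e\in E_k$ the length $\xi_{(0,e)}+\xi_{(k,e)}$. A circuit of slot $k$ in $A\cup C$ consists of an edge $(a,b)$ and a path from $b$ to $a$ in $E_k$. Of the two coordinates of $(a,b)$, one, $j$, lies in $C$, and the other, $j'$, lies in $A$. The constraints of (9) therefore read
$$\xi_j\le\xi_{j'}+\operatorname{dist}_k(b,a)$$
for all such $k$ and $b$.

Replace $\operatorname{dist}_k(b,a)$ by a variable $\pi_k(b)$. Impose $\pi_k(a)=0$, and $\pi_k(b)\le\pi_k(b')+\xi_{(0,e)}+\xi_{(k,e)}$ for each $e=(b,b')\in E_k$. Every such $\pi_k$ is at most the distance to $a$, and $\min\{1,\operatorname{dist}_k(\cdot,a)\}$ is a valid choice. Since $\xi_j\le1$, the feasible set of $\xi$ is unchanged. The new program has $O(wd^2)$ variables and constraints, and its matrix has entries in $\{0,\pm1\}$. $\square$

### A.3 Proof of Theorem 4.1

Let $\beta=1/(4\bar\eta)$. Thus $\beta$ is $0$ in penalty mode, $3L\sqrt d/(2w)$ in private mode, and $3Ld$ in product mode. For $z\in\operatorname{dom}f$, call the pair $(z,v)$ *$\varepsilon'$-certified* if
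$$f(u)-f(z)+\langle v+\nabla H(z),u-z\rangle\ge-\varepsilon'\|u-z\|-\beta\|u-z\|^2\quad\text{for all }u\in\operatorname{dom}f.\tag{11}$$

**Lemma A.2.** *Let $(z,v)$ be $\varepsilon'$-certified. Then $(z,v')$ is $(\varepsilon'+\|v-v'\|)$-certified for every $v'$. Moreover, $\|\mathcal P^f_\eta(z,v+\nabla H(z))\|\le4\varepsilon'$ for every $\eta\le\bar\eta$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, let $u$ be a proximal point. Comparing $u$ with $z$ in the proximal problem shows that the left side of (11) is at most $-\|u-z\|^2/(2\eta)$. Since $\beta\le1/(4\eta)$, we get $\|u-z\|^2/(4\eta)\le\varepsilon'\|u-z\|$. $\square$

**Lemma A.3.** *Suppose $|v_j|\le L\omega_jB$ for all $j$. Then $\mathrm{Step}(z,v)$ terminates at a point $u\in\operatorname{dom}f$ with $Q(u)\le Q(z)$. The pair $(u,\tilde v)$ is $\varepsilon$-certified, where $\tilde v_j=v_j+2L\omega_j(u_j-z_j)$. In the exact modes, Step invokes Lemma 3.1 at most $1+(Q(z)-Q(u))/\tau$ times.*

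*Proof.* In penalty mode, the sublevel set $\{Q\le Q(z)\}$ is compact because $H,R\ge0$, and the smooth part of $Q$ is $C^2$. The backtracking step sizes are therefore bounded below. Each step decreases $Q$ by at least a constant times its squared length, so the lengths tend to zero. At each new point, $\operatorname{dist}(0,\partial Q)$ is at most a constant times the last length. Hence the method stops. At that time $\operatorname{dist}(0,\tilde v+\nabla H(u)+\partial R(u))\le\varepsilon$, and convexity of $R$ gives the certificate.

In the exact modes, the initial set satisfies $Q(u^A)\le Q(z)$, by comparing coordinates. Each accepted exchange decreases $Q$ by more than $\tau$. This proves termination and the count.

Let $A$ be the final set and $u=u^A$. Since $|b_j|\le3B/2$, we have $\frac23\sigma_j\le|\bar u_j|\le\sigma_j$. Then (4) gives
$$\tfrac89L\omega_j\sigma_j^2\le c_j\le2L\omega_j\bar u_j^2.\tag{12}$$
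Fix $u'\in\operatorname{dom}f$. Put $A^*=J\cap\operatorname{supp}u'$, $I=A^*\setminus A$ and $D=A\setminus A^*$. By (12), (5) and the stopping rule,
$$4L^2\|\sigma_I\|_\omega^2\le\tfrac92L\,c(I)\le\tfrac92L\big(Kc(D)+2d\tau\big)\le9KL^2\|u_D\|_\omega^2+\varepsilon^2.\tag{13}$$

We must bound from below the sum of the terms
$$\Lambda_j=\lambda_j(|u_j'|-|u_j|)+\tilde v_j(u_j'-u_j),\qquad\text{where }\tilde v_j=2L\omega_j(u_j-b_j).$$
There are three cases.

- If $j\in A$ or $j\notin J$, then $u_j$ minimizes $q_j$ on $[-B,B]$, and first-order optimality gives $\Lambda_j\ge0$.
- If $j\in J\setminus(A\cup A^*)$, then $u_j=u'_j=0$ and $\Lambda_j=0$.
- If $j\in I$, then $u_j=0$ and $\Lambda_j\ge-2L\omega_j\sigma_j|u_j'|$.

By the Cauchy–Schwarz inequality and (13),
$$\sum_j\Lambda_j\ge-\big(\varepsilon+3L\sqrt K\|u_D\|_\omega\big)\|u_I'\|_\omega\ge-\varepsilon\|u'-u\|-\tfrac32L\sqrt K\,\|(u'-u)_J\|_\omega^2.$$
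The last step uses that $u'-u$ equals $u'$ on $I$ and $-u$ on the disjoint set $D$.

In private mode, $K=d$ and $\omega_j=1/w$ on $J$. In product mode, $K=4d^2$ and $\omega_j\le1$. In both cases the last term is at least $-\beta\|u'-u\|^2$. $\square$

**Smoothness.** For two points $z,z'$, let $(p_k,p_k')$ be the change in the gradient of the loss in slot $k$, split into shared and private parts. Then
$$\|\nabla S_t(z)-\nabla S_t(z')\|_*^2=\Big\|\frac1w\sum_kp_k\Big\|^2+\frac1w\sum_k\|p_k'\|^2\le\frac1w\sum_k\big(\|p_k\|^2+\|p_k'\|^2\big)\le L^2\|z-z'\|_\omega^2.\tag{14}$$

**Number of passes.** Let $F_t=S_t+H+f$. By (14) and the accuracy of $v$, each pass satisfies
$$F_t(u)\le F_t(z)-\big(Q(z)-Q(u)\big)+\varepsilon s-\tfrac L2s^2.\tag{15}$$
The quantity $\varepsilon s-\frac L2s^2$ is always at most $\varepsilon^2/(2L)$. It is at most $-4\varepsilon^2/L$ when $s>4\varepsilon/L$. Since $F_t\ge-M$, every round terminates.

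We have $F_0(z_1)=0$, $F_m\ge-Mm/w$ and $|S_t-S_{t-1}|\le2M/w$. Telescoping gives
$$\sum_{t=1}^m\big(F_t(z_t)-F_t(z_{t+1})\big)\le\frac{3Mm}w.$$
Let $N'$ be the number of passes, and let $\Gamma\ge0$ be the sum of $Q(z)-Q(u)$ over all passes. Summing (15) yields
$$\Gamma+(N'-m)\frac{4\varepsilon^2}L-\frac{m\varepsilon^2}{2L}\le\frac{3Mm}w.$$
With $\varepsilon=\delta/(14w)$, this reads $N'+L\Gamma/(4\varepsilon^2)\le N$, which proves (ii). It also gives $\Gamma/\tau\le36dN$. By Lemma A.3, there are at most $N'+\Gamma/\tau\le37dN$ exchanges and all iterates are feasible. This proves (iii).

**Regret.** In the last pass of round $t$, we have $s\le4\varepsilon/L$. Hence
$$\|\tilde v-\nabla S_t(u)\|\le\|\tilde v-v\|_*+\|v-\nabla S_t(z)\|_*+\|\nabla S_t(z)-\nabla S_t(u)\|_*\le2Ls+\varepsilon+Ls\le13\varepsilon.$$
By Lemmas A.2 and A.3, the pair $(z_{t+1},\nabla S_t(z_{t+1}))$ is $(\delta/w)$-certified. The same holds for $t=0$, because $S_0=0$, $\nabla H(0)=0$ and $f\ge f(0)$.

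Domains $t$ and $t-w$ use the same slot, so $\|\nabla S_t(z_t)-\nabla S_{t-1}(z_t)\|=V_t/w$. The functions $H$ and $f$ do not change with $t$, which is why $\nu$ does not appear. By Lemma A.2, the pair $(z_t,\nabla S_t(z_t))$ is $((\delta+V_t)/w)$-certified, and the residual in round $t$ has norm at most $4(\delta+V_t)/w$. Squaring and summing proves (i). $\square$

**Verification of Remark 4.4.** Freeze $W_1,\dots,W_w$ at zero, and run penalty mode with $\nu=0$ on the other coordinates. In that case Step can return the closed-form minimizer of $Q$. The iterates are feasible in both exact modes, and the frozen coordinates of $\nabla S_t$ have total norm at most $G/\sqrt w$. So (11) holds with $\beta=0$ and $\varepsilon'=(\delta+2G)/w+G/\sqrt w$. This gives regret $O(m/w)$ for every $\eta$.

An exact maximizer $A$ of $c$ satisfies $c(A^*\setminus A)\le c(A\setminus A^*)$ for all admissible $A^*$. The proof above then applies with $K=1$, which gives the two stated ranges.

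### A.4 Proof of Theorem 4.3

We use Zuckerman's theorem [20]: for every $\alpha>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within a factor $n^{1-\alpha}$.

Given a graph $\mathcal H$ on $\{1,\dots,n\}$, we take the digraph from Karp's reduction for feedback arc set [11] and give it weights. It has $d=2n$ nodes $a_i,b_i$. Its *light* edges are $e_i=(a_i,b_i)$. Its *heavy* edges are $(b_i,a_j)$ and $(b_j,a_i)$ for each edge $\{i,j\}$ of $\mathcal H$.

The heavy edges together with $\{e_i:i\in I\}$ form an acyclic set exactly when $I$ is independent. Adjacent $i,j\in I$ create a 4-cycle. Conversely, every cycle contains a path $a_i\to b_i\to a_j\to b_j$, and then $i,j\in I$ are adjacent.

Let $\mu=1/(8d)$ and $\zeta=\mu/2$. Define $T\in\mathbb R^E$ to be $1$ on heavy edges, $\mu$ on light edges, and $0$ elsewhere. For $W\in\mathbb R^E$, put $I(W)=\{i:W_{e_i}\ge\mu/2\}$.

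**Lemma A.4.** *Let $\frac12d^{\alpha-1/2}\le\theta\le\frac12$ and $Y=(1-\theta)W+\theta T$. Suppose $A$ maximizes $\|Y_A\|$ over acyclic sets, and $\|Y_A-W\|\le\theta\zeta$. Then $I=I(W)$ is independent, and every independent set $I^*$ satisfies*
$$|I^*|\le20\,d^{1-2\alpha}\max\{|I|,1\}.$$

*Proof.* Since $Y-W=\theta(T-W)$, the hypothesis gives $\|(W-T)_A\|\le\zeta$ and $\|W_{E\setminus A}\|\le\theta\zeta$. Consequently $I=\{i:e_i\in A\}$, and
$$\|(Y-T)_A\|\le\zeta,\qquad\|(Y-\theta T)_{E\setminus A}\|\le\theta\zeta.$$
Let $A^*$ be an acyclic set containing all heavy edges. By optimality of $A$,
$$\theta\big(\|T_{A^*\setminus A}\|-\zeta\big)\le\|Y_{A^*\setminus A}\|\le\|Y_{A\setminus A^*}\|\le\mu\sqrt{|I|}+\zeta.$$
Therefore
$$\theta\|T_{A^*\setminus A}\|\le\mu\big(\sqrt{|I|}+1\big).\tag{16}$$
The right side is at most $1/(4\sqrt d)$, which is less than $\theta$. Taking $A^*$ to be the set of heavy edges shows that $A$ contains all of them. So $I$ is independent.

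Now take $A^*$ to be the heavy edges together with $\{e_i:i\in I^*\}$. Then (16) gives $\theta\sqrt{|I^*\setminus I|}\le\sqrt{|I|}+1$. Hence $|I^*|\le5\theta^{-2}\max\{|I|,1\}$, and the claim follows. $\square$

Take $B=1$, $g_i=0$ and all $\ell_1$ weights zero. Condition (6) then holds trivially, and $\phi_i=\ell_i$. Let $w$ be a perfect square, and put $\rho=1/(4d^2\sqrt w)$. Both losses below have 1-Lipschitz gradients with entries of absolute value at most $2$, so $L=2$ is valid.

We claim that if a round $t\ge w$ has residual norm at most $\rho\zeta$, then one of the matrices $W_0/\rho,W_1,\dots,W_w$ of $z_t$ satisfies the hypothesis of Lemma A.4.

**Private mode.** Let the loss in slot $k$ be $\frac12\|W_k-T\|^2$, and put $\theta=\eta/w$. The gradient step maps $W_k$ to $Y_k=(1-\theta)W_k+\theta T$, which lies in the box. The proximal map replaces $Y_k$ by $(Y_k)_{A_k}$, where $A_k$ is an acyclic set maximizing this norm.

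If $\|(Y_k)_{A_k}-W_k\|>\theta\zeta$ in every slot, the squared residual exceeds $w\theta^2\zeta^2/\eta^2=\zeta^2/w\ge\rho^2\zeta^2$. This proves the claim in private mode.

**Product mode.** Let the loss in slot $k$ be $\frac12\|W_0-\rho T\|^2+\frac12\|W_k-\mathbf1\|^2$, and put $\theta=\eta$. Write $W=(W_0,\dots,W_w)$. The gradient step produces a point $Y$ of the box, with
$$Y_0=(1-\theta)W_0+\theta\rho T,\qquad Y_k=(1-\theta/w)W_k+(\theta/w)\mathbf1\quad(k\ge1).$$
The proximal point is $Y_A$ for an admissible $A\subseteq J$ that maximizes $\|Y_A\|$. By assumption, $\|Y_A-W\|\le\theta\rho\zeta$.

Let $A_0$ be the shared part of $A$, and let $O$ be the set of private coordinates outside $A$. As in Lemma A.4, $\|(Y_0-\rho T)_{A_0}\|\le\rho\zeta$ and $\|W_O\|\le\theta\rho\zeta$. Since $\|T\|\le n$, it follows that
$$\|(Y_0)_{A_0}\|\le\rho d,\qquad\|Y_O\|\ge\frac{\theta\sqrt{|O|}}w-\theta\rho\zeta.$$
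The set of all private coordinates is admissible, so optimality of $A$ gives $\|Y_O\|\le\|(Y_0)_{A_0}\|$. Thus
$$\sqrt{|O|}\le w\rho(d/\theta+\zeta)\le3d^{3/2}w\rho<\sqrt w.$$
Some slot therefore has all its coordinates in $A$, which forces $A_0$ to be acyclic. Replacing $A_0$ by any acyclic set preserves admissibility. Hence $A_0$ maximizes $\|(Y_0)_{A_0}\|$ over acyclic sets, and Lemma A.4 applies to $W_0/\rho$. This proves the claim in product mode.

**The reduction.** Choose a perfect square $w$, polynomial in $d$, with $w^\alpha\ge8192\,d^6P(d)$. Run the supposed algorithm for $m=2w$ rounds. Among the last $w$ rounds, one has squared residual at most
$$\frac{2P(d)}{w^{1+\alpha}}\le\frac1{4096\,d^6w}=\rho^2\zeta^2.$$
Compute $I(W_0/\rho),I(W_1),\dots,I(W_w)$ for every round. Output the largest independent set among these and the singletons. This takes polynomial time and evaluates no proximal map.

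By the claim and Lemma A.4, the approximation ratio is at most $20d^{1-2\alpha}\le40n^{1-2\alpha}$. This is below $n^{1-\alpha}$ for large $n$, so $\mathrm P=\mathrm{NP}$. $\square$

### A.5 Proof of Proposition 4.5

Take $g_i=0$, no $\ell_1$ terms, and the loss $\frac12\|W_0-\mathbf1\|^2+\frac12\|W_k-\mathbf1\|^2$ in slot $k$. Every DAG minimizes $h$, so $\nabla h$ vanishes on DAGs, as observed in [19].

Fix $t\ge w$, and suppose that $n_t$ of the $w$ products are acyclic. Since $d=2$, a product is acyclic exactly when one of its two entries is zero.

If $W_0$ has a zero entry, then all products are acyclic and $\nabla H=0$. The partial derivative at that entry is $-1$. As $\eta\le1$, the gradient step in that coordinate stays in the box, so the squared residual is at least $1\ge n_t/w^2$.

Otherwise, each acyclic slot has a zero entry in $W_k$. The partial derivative of $S_t+H$ at that entry is $-1/w$, so it contributes $1/w^2$ to the squared residual.

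In both cases the squared residual is at least $n_t/w^2$. Summing over $t$ completes the proof. $\square$
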